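\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}

\begin{document}

\title{A short proof of the geometric tail of delay-minimizing capacity allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite capacity, larger than the arrival rate, is divided among infinitely many exponential servers with renewal input and ordered entry. Hassin and Ravner showed that the rates minimizing expected delay have an approximately geometric tail with ratio $\sqrt{\ell}$, where $\ell$ is the limiting ratio of successive blocking probabilities. We give a short proof. One linear inequality shows that $\ell$ exists and is less than one whenever the expected delay is finite, and completing a square solves their approximating program. The same two tools also remove the approximation: optimal allocations exist, and each satisfies $\mu_{n+1}/\mu_n\to\sqrt{\ell}$.
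\end{abstract}

\section{Introduction}\label{sec:intro}

A service capacity $\mu$ is to be split into rates $\mu_1,\mu_2,\ldots$ of exponential servers. Customers arrive in a renewal stream of rate $\lambda<\mu$. Each takes the first idle server and stays there until served. The aim is to make the expected service time, or delay, as small as possible. Capacity given to the first servers benefits most customers, but leaves little for those who overflow.

This problem is due to Hassin and Ravner \cite{HR}, whose main result is that the optimal rates are approximately geometric at the tail. Let $p_n$ be the probability that an arrival finds the first $n$ servers busy. Their result consists of two statements, which we cite by the numbering of the arXiv version.
\begin{enumerate}[label=(\Alph*)]
\item If the expected delay is finite, then $p_n/p_{n-1}$ converges to a limit $\ell\in(0,1)$ \cite[Lemma 3 and Proposition 5b]{HR}.
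\item When $p_n$ is replaced by $\ell^n$ in the objective, the optimal rates are geometric with ratio $\sqrt\ell$ \cite[Proposition 6]{HR}.
\end{enumerate}
Most of the work is in (A). The argument in \cite{HR} unfolds the overflow recursion into a product, passes to the limit in a doubly indexed array of logarithms, and then treats the bound $\ell<1$ separately. For (B) it uses truncation, Lagrange multipliers and a limit of finite convex programs. We know of no other proof.

Our proof of (A) follows the single sequence $a_n=1+(p_n/p_{n-1})a_{n-1}$. We show that its $n$th increment is at most a constant times the contribution of server $n$ to the delay. Finite delay therefore makes $a_n$ converge to a finite limit $a$, and the ratios converge to $1-1/a<1$. For (B) we complete a square. Lemma~\ref{lem:key} and Propositions~\ref{prop:limit} and~\ref{prop:TAP} make up the whole proof of (A) and (B).

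The rest of the paper goes beyond these statements. By themselves they do not determine the tail of an exact optimum, because changing the rates also changes the blocking probabilities. We prove that every exact optimum satisfies $\mu_{n+1}/\mu_n\to\sqrt\ell$. We also prove that an optimum exists and has finite delay for every $\lambda<\mu$. Whether finite delay is always attainable was left open in \cite[Remark 2]{HR}. Finally, Lemma 3 of \cite{HR} asserts that the ratios converge even without finite delay. The optimization problem does not need that generality, and Remark~\ref{rem:counter} gives a counterexample to it.

The overflow recursion goes back to Palm \cite{P} and Tak\'acs \cite{T}. Versions for unequal rates are in Tahara and Nishida \cite{TN} and Yao \cite{Y}. Square-root allocation rules are classical, and \cite{HR} records van Leeuwaarden's observation that (B) resembles Kleinrock's capacity assignment \cite{K}. Deriving such rules from the Cauchy--Schwarz inequality is also classical, see Stuart \cite{S}. Our proof of (B) is that argument with its remainder kept. The new ingredient is Lemma~\ref{lem:key}. No result proved in \cite{HR} is assumed.

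\paragraph{Paper outline:}
Section~\ref{sec:model} sets up the model and derives the overflow recursion. Section~\ref{sec:stability} proves (A), and Section~\ref{sec:geometric} proves (B). Section~\ref{sec:opt} treats the exact problem, and Section~\ref{sec:discussion} concludes.

\section{Model}\label{sec:model}

Inter-arrival times are independent copies of a positive random variable $T_0$ with mean $1/\lambda$, where $0<\lambda<\mu$. An \emph{allocation} is a sequence of positive rates with $\sum_n\mu_n\le\mu$. An arrival joins the idle server of lowest index, which is the fastest idle server if the allocation is non-increasing.

Let $p_n$ be the stationary blocking probability of the loss system formed by the first $n$ servers, with $p_0=1$. Put
\[
\ell_n:=\frac{p_n}{p_{n-1}},\qquad q_n:=p_{n-1}-p_n=(1-\ell_n)p_{n-1},\qquad r_n:=\mu-\sum_{i=1}^n\mu_i .
\]
Thus $q_n$ is the fraction of customers served by server $n$. As in \cite{HR}, the expected delay is
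\[
\E S:=\sum_{n=1}^\infty\frac{q_n}{\mu_n}.
\]

Let $T_n$ be the time between successive overflows from the first $n$ servers, and let $L_n(s):=\E e^{-sT_n}$. Each $L_n$ is positive, strictly decreasing and convex, with $L_n(0)=1$.

Just after a customer reaches server $n$, the first $n$ servers are all busy. The next customer to reach it does so after a time distributed as $T_{n-1}$. Given this time, he overflows with probability $e^{-\mu_nT_{n-1}}$. Otherwise he occupies server $n$, and the same situation recurs. Hence $\ell_n=L_{n-1}(\mu_n)$ and
\[
L_n(s)=L_{n-1}(s+\mu_n)+\big[L_{n-1}(s)-L_{n-1}(s+\mu_n)\big]L_n(s).
\]
With $D_n(s):=1-L_{n-1}(s)+L_{n-1}(s+\mu_n)\in(0,1)$, this is the classical recursion
\begin{equation}\label{eq:rec}
L_n(s)=\frac{L_{n-1}(s+\mu_n)}{D_n(s)},\qquad 1-L_n(s)=\frac{1-L_{n-1}(s)}{D_n(s)} .
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
L_{n-1}(s+\mu_n)<L_n(s)\le L_{n-1}(s).
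\end{equation}
Since $D_n(0)=\ell_n$, dividing the second identity in \eqref{eq:rec} by $s$ and letting $s\downarrow0$ gives $\E T_n=\E T_{n-1}/\ell_n=1/(\lambda p_n)$.

\section{System stability}\label{sec:stability}

Define
\[
c:=\frac{\mu}{1-L_0(\mu)},\qquad a_0:=0,\qquad a_n:=1+\ell_na_{n-1}\quad(n\ge1).
\]

\begin{lemma}\label{lem:key}
For every allocation and every $n\ge1$,
\begin{align}
\frac1{1-\ell_n}&\le a_{n-1}+c\,\frac{p_{n-1}}{\mu_n},\label{eq:key1}\\
a_n&\le a_{n-1}+c\,\frac{q_n}{\mu_n}.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $0<s\le\mu$. Concavity of $1-L_0$ gives $1/(1-L_0(s))\le c/s$. By \eqref{eq:rec},
\[
\frac1{1-L_n(s)}=1+\frac{L_{n-1}(s+\mu_n)}{1-L_{n-1}(s)}\le1+\frac{\ell_n}{1-L_{n-1}(s)} .
\]
By induction, $1/(1-L_{n-1}(s))\le a_{n-1}+cp_{n-1}/s$ for all $n\ge1$. Taking $s=\mu_n$ gives \eqref{eq:key1}. Multiplying \eqref{eq:key1} by $1-\ell_n$ and rearranging gives \eqref{eq:key2}.
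\end{proof}

\begin{proposition}\label{prop:limit}
If $\E S<\infty$, then $\ell_n$ converges to a limit $\ell\in(L_0(\mu),1)$, and $a_n\to1/(1-\ell)$.
\end{proposition}

\begin{proof}
By \eqref{eq:key2}, the sequence $a_n-c\sum_{k\le n}q_k/\mu_k$ is non-increasing. It is bounded below by $-c\,\E S$. Hence $a_n$ converges to some $a\in[1,\infty)$, and
\[
\ell_n=\frac{a_n-1}{a_{n-1}}\longrightarrow1-\frac1a<1 .
\]
For $n\ge2$, repeated use of \eqref{eq:mono} gives $\ell_n\ge L_1(\mu_2+\dots+\mu_n)\ge L_1(\mu-\mu_1)$. Thus $\ell\ge L_1(\mu-\mu_1)>L_0(\mu)$.
\end{proof}

\begin{remark}\label{rem:feasible}
In \cite{HR} an allocation is called \emph{feasible} if $\lambda p_n<\sum_{k>n}\mu_k$ for all $n$. Finite delay implies feasibility. Indeed, $1-e^{-t}<t$ for $t>0$ gives $q_k<p_{k-1}\mu_k\E T_{k-1}=\mu_k/\lambda$. Now sum over $k>n$, noting that $p_k\to0$ by Proposition~\ref{prop:limit}.
\end{remark}

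\section{Geometric service-rate sequences}\label{sec:geometric}

For $\theta\in(0,1)$ put
\[
g_j(\theta):=(1-\sqrt\theta)\,\theta^{(j-1)/2}\quad(j\ge1),\qquad K(\theta):=\frac{1-\theta}{(1-\sqrt\theta)^2}.
\]
Then $\sum_jg_j(\theta)=1$ and $(1-\theta)\theta^{j-1}=K(\theta)g_j(\theta)^2$. Normalizing the capacity to one and replacing $p_j$ by $\ell^j$ in $\E S$ gives the Tail Approximation Program of \cite{HR}, which we now solve.

\begin{proposition}\label{prop:TAP}
Let $\ell\in(0,1)$. If $x_j>0$ for all $j$ and $\sum_jx_j\le1$, then
\[
\sum_{j=1}^\infty\frac{(1-\ell)\ell^{j-1}}{x_j}\ge K(\ell),
\]
with equality if and only if $x_j=(1-\sqrt\ell)\,\ell^{(j-1)/2}$ for all $j$.
\end{proposition}

\begin{proof}
For any $y_j\ge0$, summing the identities $(y_j-x_j)^2/x_j+2y_j=y_j^2/x_j+x_j$ gives
\begin{equation}\label{eq:square}
\sum_j\frac{(y_j-x_j)^2}{x_j}+2\sum_jy_j\le\sum_j\frac{y_j^2}{x_j}+1 .
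\end{equation}
Take $y_j=g_j(\ell)$. The objective equals $K(\ell)\sum_jy_j^2/x_j$, so it is at least $K(\ell)\big(1+\sum_j(y_j-x_j)^2/x_j\big)$. At $x=y$ it equals $K(\ell)$.
\end{proof}

The minimizer also meets the program's feasibility constraint, which reads $\lambda\ell^n<\ell^{n/2}$ with $\lambda<1$. This completes the proof of (A) and (B).

\section{Optimization}\label{sec:opt}

We turn to the exact problem. Call an allocation \emph{optimal} if it minimizes $\E S$ either among all allocations or among the non-increasing ones. The results below hold for both versions.

\subsection{The optimal tail}

We compare an optimum with the allocation obtained by replacing its tail with a geometric one. Lemma~\ref{lem:key} controls the blocking probabilities after this replacement.

\begin{lemma}\label{lem:cont}
Let $\mu_1,\ldots,\mu_n$ be positive with $r_n>0$, and let $\theta\in(0,1)$ satisfy
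\begin{equation}\label{eq:cond}
a_n+\frac{c\,p_n}{r_n(1-\sqrt\theta)^2}\le\frac1{1-\theta}.
\end{equation}
Then the continuation $\mu_{n+j}=r_ng_j(\theta)$, $j\ge1$, has $\sum_{k>n}q_k/\mu_k\le K(\theta)\,p_n/r_n$.
\end{lemma}

\begin{proof}
We show by induction on $j\ge1$ that $\ell_{n+j}\le\theta$. If this holds for all smaller $j$, then $p_{n+i-1}\le p_n\theta^{i-1}$ for $1\le i\le j$. By \eqref{eq:key1}, \eqref{eq:key2} and $q_k\le p_{k-1}$,
\[
\frac1{1-\ell_{n+j}}\le a_n+c\sum_{i=1}^j\frac{p_{n+i-1}}{\mu_{n+i}}
\le a_n+\frac{c\,p_n}{r_n(1-\sqrt\theta)}\sum_{i=1}^\infty\theta^{(i-1)/2}\le\frac1{1-\theta},
\]
which completes the induction.

Thus $p_{n+j}/p_n\le\theta^j$ for all $j$. In other words, the distribution $(q_{n+j}/p_n)_{j\ge1}$ is stochastically smaller than the geometric distribution $((1-\theta)\theta^{j-1})_{j\ge1}$. Since $1/\mu_{n+j}$ increases with $j$,
\[
\sum_{j\ge1}\frac{q_{n+j}}{\mu_{n+j}}\le\frac{p_n}{r_n}\sum_{j\ge1}\frac{(1-\theta)\theta^{j-1}}{g_j(\theta)}=K(\theta)\frac{p_n}{r_n}.\qedhere
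\]
\end{proof}

The continued sequence need not be non-increasing. For the non-increasing version of the problem we therefore use a theorem of Derman, Lieberman and Ross \cite{DLR}: in a loss system with finitely many exponential servers and an arbitrary exogenous arrival stream, always choosing the fastest idle server stochastically minimizes the number in the system. By Little's law, $\lambda\sum_{k\le N}q_k/\mu_k$ is the long-run mean number of busy servers among the first $N$. Sorting the continued sequence moves only finitely many terms, so for large $N$ it permutes the first $N$ servers. Letting $N\to\infty$ shows that sorting does not increase $\E S$. Hence, in either version, a geometric continuation cannot have smaller delay than an optimal allocation.

\begin{theorem}\label{thm:main}
Let $\{\mu_n\}$ be an optimal allocation with $\E S<\infty$, and let $\ell=\lim_n\ell_n\in(0,1)$. Then $\sum_n\mu_n=\mu$, and
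\[
\frac{\mu_{n+1}}{r_n}\longrightarrow1-\sqrt\ell,\qquad\frac{\mu_{n+1}}{\mu_n}\longrightarrow\sqrt\ell .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:limit}, $a_n\to1/(1-\ell)$ and
\[
\frac{p_n}{r_n}\le\frac{p_n}{\mu_{n+1}}=\frac1{1-\ell_{n+1}}\cdot\frac{q_{n+1}}{\mu_{n+1}}\longrightarrow0 .
\]
So each fixed $\theta\in(\ell,1)$ satisfies \eqref{eq:cond} for all large $n$. Replacing the rates after server $n$ leaves the first $n$ terms of $\E S$ unchanged. Optimality and Lemma~\ref{lem:cont} therefore give
\[
V_n:=\frac{r_n}{p_n}\sum_{k>n}\frac{q_k}{\mu_k}\le K(\theta)
\]
for all large $n$. Letting $\theta\downarrow\ell$ yields $\limsup_nV_n\le K(\ell)$.

Now apply \eqref{eq:square} with
\[
x_j=\frac{\mu_{n+j}}{r_n},\qquad y_j=\Big(\frac{q_{n+j}}{K(\ell)p_n}\Big)^{1/2}.
\]
Keeping only the first square and using $x_1\le1$, we get
\[
(y_1-x_1)^2\le\frac{V_n}{K(\ell)}+1-2\sum_jy_j .
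\]
For fixed $j$ we have $q_{n+j}/p_n=\ell_{n+1}\cdots\ell_{n+j-1}(1-\ell_{n+j})$, so $y_j\to g_j(\ell)$ as $n\to\infty$. By Fatou's lemma, $\liminf_n\sum_jy_j\ge1$. Hence $y_1-x_1\to0$, that is, $\mu_{n+1}/r_n\to1-\sqrt\ell$.

It follows that $r_{n+1}/r_n\to\sqrt\ell$. Therefore $r_n\to0$, and
\[
\frac{\mu_{n+1}}{\mu_n}=\frac{\mu_{n+1}}{r_n}\cdot\frac{r_n}{r_{n-1}}\cdot\frac{r_{n-1}}{\mu_n}\longrightarrow\sqrt\ell .\qedhere
\]
\end{proof}

\subsection{Existence of an optimal allocation}

We next show that optimal allocations exist, and that the finite-delay hypothesis in Theorem~\ref{thm:main} holds automatically. We use Palm's loss formula (\cite{P}, see also \cite{T}). If $N$ exponential servers of rate $m$ are fed by a renewal stream with inter-arrival transform $L$, then the blocking probability $B$ satisfies
\begin{equation}\label{eq:palm}
\frac1B=\sum_{j=0}^N\binom Nj\prod_{i=1}^j\Big(\frac1{L(im)}-1\Big).
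\end{equation}

\begin{lemma}\label{lem:block}
Let $n\ge0$ and $N=RM$, where $R$ and $M$ are positive integers. If $\mu_{n+1}=\dots=\mu_{n+N}=m$ and $L_n(Mm)\le z<1$, then $p_{n+N}/p_n\le(ez^{R-1})^M$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:palm} with $L=L_n$ and $B=p_{n+N}/p_n$, and put $u=1/z-1$. A factor with $i>M$ is at least $u$. By concavity of $1-L_n$, a factor with $i\le M$ is at least
\[
1-L_n(im)\ge\frac iM(1-z)=\frac{iz}M\,u .
\]
So the $j$th product is at least $u^jz^MM!/M^M\ge u^j(z/e)^M$. The binomial theorem gives $1/B\ge(z/e)^Mz^{-N}$.
\end{proof}

\begin{proposition}\label{prop:exist}
For every $\lambda<\mu$, in both versions of the problem, the infimum of $\E S$ is finite and is attained.
\end{proposition}

\begin{proof}
\emph{Finiteness.} Fix $\nu\in(\lambda,\mu)$. As $R\to\infty$ we have $L_0(\nu/R)^{R-1}\to e^{-\nu/\lambda}<e^{-1}$, so we can fix $R$ with $eL_0(\nu/R)^{R-1}<1$. Give each of the first $N=RM$ servers the rate $\nu/N$. By Lemma~\ref{lem:block}, $p_N$ tends to zero exponentially as $M\to\infty$.

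Take $\theta=1-1/(2N)$. Since $a_N\le N$ and $1-\sqrt\theta\ge1/(4N)$, condition \eqref{eq:cond} at $n=N$ follows from
\[
N+\frac{16cN^2p_N}{\mu-\nu}\le2N,
\]
which holds for large $M$. Lemma~\ref{lem:cont} then gives an allocation with finite delay, and sorting gives a non-increasing one.

\emph{Attainment.} Allow zero rates for the moment. In either version, the allocations then form a compact set under coordinatewise convergence. The recursion \eqref{eq:rec} still makes sense, with every $D_i(s)$ positive and jointly continuous in $s$ and the rates. A zero rate $\mu_i$ gives $D_i\equiv1$ and $L_i=L_{i-1}$. By \eqref{eq:rec},
\[
\frac{q_n}{\mu_n}=\frac{1-L_0(\mu_n)}{\mu_n}\prod_{i<n}\frac{D_i(0)}{D_i(\mu_n)} .
\]
This term extends continuously to the compact set, with value $1/\lambda$ when $\mu_n=0$. As a sum of non-negative continuous functions, $\E S$ is lower semicontinuous, so it attains its finite minimum. A minimizer has no zero rate, since deleting one would save $1/\lambda$ and leave the other terms unchanged.
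\end{proof}

Every optimum is thus feasible, by Remark~\ref{rem:feasible}, and uses all the capacity, by Theorem~\ref{thm:main}. Imposing these two constraints in advance, as in \cite{HR}, therefore gives the same optimal allocations.

\begin{remark}\label{rem:counter}
Without finite delay, $\ell_n$ can fail to converge, even for non-increasing rates. To see this, take $\mu_1=m_0>\lambda$ and $z_0\in[1/e,1)$ with $\ell_1\le z_0$. Choose positive integers $R_k$ so large that the numbers $z_k:=z_{k-1}e^{2/R_k}$ have a limit below one.

For $k=1,2,\ldots$ append a block of $R_kM_k$ servers of rate $m_k=m_{k-1}/M_k$. If $n$ servers precede the block, choose the integer $M_k$ so large that
\[
L_n(m_k)>1-1/k\qquad\text{and}\qquad R_{k+1}m_k\le2^{-k}.
\]
Block $k$ has capacity $R_km_{k-1}$, so the total capacity is finite, and we take it as $\mu$. The first ratio in block $k$ is $L_n(m_k)$, so $\limsup_n\ell_n=1$.

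On the other hand, the last ratio in block $k$ is at most $z_k$. Indeed, by \eqref{eq:mono} and induction, $L_n(M_km_k)=L_n(\mu_n)\le\ell_n\le z_{k-1}$. The ratios within a block are non-increasing by \eqref{eq:mono}, so the last is at most their geometric mean. By Lemma~\ref{lem:block}, this mean is at most $z_{k-1}(e/z_{k-1})^{1/R_k}\le z_k$. Hence $\liminf_n\ell_n<1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The geometric tail comes from two inequalities. Lemma~\ref{lem:key} makes the blocking ratios converge under finite delay, and bounds them when the tail is replaced. Inequality \eqref{eq:square} identifies the best response to a constant ratio, and forces any nearly best response to be close to it.

Our asymptotic statements concern ratios of successive terms. We neither use nor assert that $p_n/\ell^n$ or $\mu_n/\ell^{n/2}$ converges, which would require a rate of convergence. Nor do we compute $\ell$, which depends on the whole allocation. The numerical finding of \cite{HR} that the optimum is close to geometric from the first server onward remains to be explained.

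\end{document}
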